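# Optimal Estimation of a Time-Varying Input Between Scheduled Visits in Deterministic Dynamic Models With Rational Clearance

Claude

*Autonomous unpublished manuscript*

In many clinical studies, all subjects are measured on the same few days. We ask how well such data determine, between those days, the common input $a(t)$ in the model $X'(t)=a(t)-g[X(t)]$. Suppose that $g$ is a known rational function, $a$ is Hölder of order $\beta$, and $n$ subjects start from known, equally spaced values. Each subject is measured with normal error at $M\le n$ equally spaced visits, whose spacing is below a threshold that does not depend on $n$. We find the minimax rate in the supremum norm. If $g$ is a polynomial of degree at most two, the rate is $M^{-\beta}+\{\log n/(nM)\}^{\beta/(2\beta+3)}$. For every other rational $g$, including Michaelis–Menten clearance, the first term improves to $\{\log(M+1)/(M\log n)\}^{\beta}$, which tends to zero even when $M$ is fixed. The proof rests on a sharp stability inequality for recovering the input from the transition map across one gap. If the starting values are random and measured with error, and $M$ is at most a small power of $n$, then at most a factor $(\log\log n)^\beta$ is lost.

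KEY WORDS: Common design; Inverse problem; Loewner equation; Minimax rate; Time-varying coefficient dynamic model.

## 1. INTRODUCTION

Many biomedical quantities are governed by a balance between production and clearance. In the viral dynamic model of Ho et al. (1995), virus is produced at a rate that changes with treatment and is cleared in proportion to its concentration. Chen and Wu (2008) extended this model to

$$\frac{d}{dt}X(t)=\sum_{l=1}^d a_l(t)Z_l(t)-g[X(t)],\tag{1}$$

with a known and possibly nonlinear clearance function $g$. They estimated the coefficients by smoothing the measurements of one subject over time, and they left populations of subjects for later study.

Smoothing over time requires closely spaced measurements. Most visits in the trial analyzed by Chen and Wu, however, were scheduled four or eight weeks apart, and the planned schedule was the same for all patients. Enrolling more patients then adds no new time points. This raises the question of whether more patients can nevertheless reveal what the input did between the visits.

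We study the question for the total input $a(t)$, that is, for $d=1$ and $Z_1=1$. Covariates are discussed in Remark 3. For subjects $i=1,\dots,n$, let

$$\frac{d}{dt}X_i(t)=a(t)-g[X_i(t)],\qquad X_i(0)=x_i,\tag{2}$$

and

$$Y_{ij}=X_i(t_j)+\sigma e_{ij},\qquad t_j=j\Delta,\quad \Delta=T/M,\quad j=1,\dots,M,\tag{3}$$

where the $e_{ij}$ are independent standard normal variables and $\sigma>0$.

In ordinary curve estimation the answer is negative. Cai and Yuan (2011) showed that, under a common design with $M$ time points, a mean curve with $\beta$ derivatives cannot be estimated with error of smaller order than $M^{-\beta}$, however many subjects there are. A dynamic model can behave differently. A small change $\delta(t)$ in the input changes $X_i(\Delta)$, to first order, by

$$\int_0^\Delta\delta(t)\exp\Big\{-\int_t^\Delta g'[X_i(s)]\,ds\Big\}dt .$$

If $g$ is linear, all subjects average $\delta$ with the same weight. If $g$ is nonlinear, the weight depends on the starting value, so different subjects report different averages. We determine how much information these averages carry when $g$ is rational and the gaps are sufficiently short. For quadratic $g$, they yield at most three numbers per gap. For every rational $g$ of any other form, except a linear one, they resolve time down to the scale $\log(M+1)/(M\log n)$, and no further.

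Earlier statistical work on differential equations addresses other sampling schemes or other unknowns. Martinelli (2022) characterized the identifiability of time-varying parameters from continuously observed outputs. Schötz and Siebel (2024) gave lower bounds for estimating an unknown autonomous vector field. The closest results to ours concern noiseless transition maps. In the theory of Loewner (1923), a conformal map determines the function that drove it, and Section 5 shows that Michaelis–Menten clearance is an instance of this theory. Françoise, Roytvarf, and Yomdin (2008) studied the complex singularities of the transition map of an Abel equation. Glückstad, Muça Cirone, and Teichmann (2025) recovered finitely many iterated integrals of an input from a transition map, using a state dimension that grows with their order. We know of no earlier sharp stability bound or minimax rate for recovering the input in (2) between visits.

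Section 2 describes two estimators. Section 3 states the stability inequality and the minimax rates. Section 4 treats baseline values measured with error. Section 5 gives examples, and Section 6 discusses the limits of the results. The proofs are in the Appendix.

## 2. TWO-STAGE ESTIMATORS

We use the following conditions.

1. The function $g$ is a known real rational function. The input belongs to the Hölder ball $\mathcal A=\{a:\|a-a_*\|_{C^\beta[0,T]}\le L\}$, where $a_*\in\mathbb R$ and $\beta,L,T>0$ are fixed and known. We put $A=|a_*|+L$.
2. There are nondegenerate compact intervals $I\subset\mathcal X$ such that $g$ has no pole in $\mathcal X$, and every solution with $a\in\mathcal A$ and $X(0)\in I$ stays in $\mathcal X$ on $[0,T]$.
3. The baseline values $x_1,\dots,x_n$ are known and equally spaced across $I$.

As usual, $C^\beta$ controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant of the last one. Write $X^a(t,x)$ for the solution starting at $x$.

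The first estimator adapts the two-stage idea of Chen and Wu (2008) to a population. Let

$$h=\max\big[C_0\Delta,\ \{\log n/(nM)\}^{1/(2\beta+3)}\big],$$

where $C_0$ is a large constant. Divide $[0,T]$ and $I$ into intervals with lengths between $h$ and $2h$. In the first stage, fit a polynomial in $(t,x)$ of degree $\lceil\beta\rceil$ to the $Y_{ij}$ by least squares on each resulting cell. Truncate the fit to $\mathcal X$ and call it $\widehat X(t,x)$. Also fit a polynomial of the same degree to the visit means $n^{-1}\sum_iY_{ij}$ on each time interval, and call this fit $\widetilde X(t)$. In the second stage, set

$$\widehat a_S(t)=\widetilde X'(t)+\frac1n\sum_{i=1}^n g[\widehat X(t,x_i)].\tag{4}$$

If $h>\min(T,|I|)$, set $\widehat a_S=a_*$. We call $\widehat a_S$ the smoothing estimator.

The second estimator smooths across subjects only. In the first stage, let $\widehat X_j(x)$ be the average of the $Y_{ij}$ with $|x_i-x|\le n^{-1/3}$. In the second stage, choose a measurable minimizer

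$$\widehat a_D\in\arg\min_{a\in\mathcal A}\ \max_{1\le j\le M}\ \sup_{x\in I}\big|\widehat X_j(x)-X^a(t_j,x)\big|.\tag{5}$$

A minimizer exists because $\mathcal A$ is compact in the supremum norm. We call $\widehat a_D$ the minimum distance estimator.

## 3. ASYMPTOTIC RESULTS

Let $\Phi^a(x)=X^a(\Delta,x)$ be the transition map across the first gap. The first theorem describes how well this map determines the input. By translation, it applies to every gap. We call $g$ *of Riccati type* if it is a polynomial of degree at most two.

**Theorem 1.** Assume conditions 1 and 2, and suppose that $g$ is not of Riccati type. There is $\Delta_0\in(0,1/2]$, depending only on $g$, $\mathcal X$, and $A$, such that the following statements hold for $\Delta\le\Delta_0$. Let $J\subset\mathcal X$ be an interval of length at least $\lambda>0$.

(a) If $a$ and $b$ are measurable and bounded by $A$, and $\Phi^a=\Phi^b$ on $J$, then $a=b$ almost everywhere on $[0,\Delta]$.

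(b) There are constants $\Lambda_0$ and $C$, independent of $\Delta$ and depending on $J$ only through $\lambda$, such that for $a,b\in\mathcal A$ and $\Lambda\ge\Lambda_0$,

$$\sup_J|\Phi^a-\Phi^b|\le\Delta^{\Lambda}\quad\Longrightarrow\quad\sup_{[0,\Delta]}|a-b|\le C(\Delta/\Lambda)^\beta .$$

(c) The bound in (b) is sharp. There is $c>0$ such that, for every $\Lambda\ge1$, some $a,b\in\mathcal A$ agree outside $[0,\Delta]$ and satisfy

$$\sup_{\mathcal X}|\Phi^a-\Phi^b|\le\Delta^\Lambda\qquad\text{and}\qquad\sup_{[0,\Delta]}|a-b|\ge c(\Delta/\Lambda)^\beta .$$

Thus each further factor $\Delta$ of accuracy in the transition map resolves a fixed number of further pieces of the gap. The statistical consequence concerns the minimax risk

$$R_{n,M}=\inf_{\widehat a}\ \sup_{a\in\mathcal A}\ E\sup_{0\le t\le T}|\widehat a(t)-a(t)|.$$

**Theorem 2.** Assume conditions 1–3. There is $\Delta_0>0$, depending only on $g$, $\mathcal X$, and $A$, such that the following statements hold as $n\to\infty$, uniformly over $T/\Delta_0\le M\le n$.

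(a) If $g$ is of Riccati type, then

$$R_{n,M}\asymp M^{-\beta}+\Big(\frac{\log n}{nM}\Big)^{\beta/(2\beta+3)},$$

and $\widehat a_S$ attains this rate.

(b) For every other rational $g$,

$$R_{n,M}\asymp\Big(\frac{\log(M+1)}{M\log n}\Big)^{\beta}+\Big(\frac{\log n}{nM}\Big)^{\beta/(2\beta+3)}.$$

For a sufficiently small constant $c_0>0$, this rate is attained by $\widehat a_D$ when $M\le n^{c_0}$ and by $\widehat a_S$ when $M>n^{c_0}$.

*Remark 1.* For fixed $M$, the risk is of order $(\log n)^{-\beta}$ in case (b) and does not tend to zero in case (a). If $T\le\Delta_0$, this includes $M=1$, so a baseline value and one follow-up visit per subject suffice for consistent estimation of the whole input. The two rates in Theorem 2 differ in order exactly when $\log(M+1)/\log n\to0$, along subsequences if necessary. Apart from the Riccati exception, the rate does not depend on the degree of $g$ or on its poles.

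*Remark 2.* The second term dominates once $M$ exceeds the order $(n/\log n)^{1/(2\beta+2)}$. It is the rate for estimating a first derivative (Stone 1982). For $\beta=2$, its exponent is $2/7$, whereas Chen and Wu (2008) stated the exponent $2/5$ for a single subject. The latter cannot hold uniformly over $\mathcal A$ in the present design. Indeed, the bump used in (A.15), with $n=1$ and width $M^{-1/7}$, changes the input at a point by order $M^{-2/7}$ while the Kullback–Leibler divergence stays bounded.

*Remark 3.* The upper bounds extend to model (1) in a study with $d$ arms. Suppose that the subjects in arm $s$ share a known covariate path $\gamma_s(t)$, that each arm satisfies conditions 1–3 with total input $\gamma_s(t)^T\mathbf a(t)$, and that the matrix with rows $\gamma_s(t)^T$ has a uniformly bounded inverse. Estimating the total input in each arm and applying this inverse estimates $\mathbf a(t)$ at the same rate.

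## 4. BASELINE VALUES MEASURED WITH ERROR

Condition 3 is natural when the starting value is set by a dose. In an observational study, it is measured like any other value. We therefore consider an alternative condition.

3′. The $x_i$ are unobserved, independent of the errors, and iid with an unknown density $f$ supported on $I$, where $f\ge f_0>0$ on $I$. We also observe $Y_{i0}=x_i+\sigma e_{i0}$, with further independent standard normal errors. The constants $\sigma$ and $f_0$ are known.

We estimate the mixed moments of successive states by Hermite polynomials and then fit them, following the denoised method of moments (see Wu and Yang 2020). Let $r$ be the number of distinct finite poles of $g$, and let

$$k=\lfloor c_1\log n/\log(M\log n)\rfloor$$

for a small constant $c_1>0$. Let $\mathrm{He}_u$ be the monic Hermite polynomial of degree $u$ for the standard normal law. The statistic

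$$\frac{\sigma^{u+v}}n\sum_{i=1}^n \mathrm{He}_u(Y_{i,j-1}/\sigma)\,\mathrm{He}_v(Y_{ij}/\sigma)\tag{6}$$

is unbiased for $E\{X_i(t_{j-1})^uX_i(t_j)^v\}$. Choose an admissible pair $(\widehat a_H,\widehat f)$ that minimizes, to within $n^{-1/4}$, the largest discrepancy between (6) and the corresponding model moment over $j\le M$ and $u+v\le2(r+1)k$.

**Theorem 3.** Assume conditions 1, 2, and 3′, and suppose that $g$ is not of Riccati type. There are $\Delta_0,c_0,c_1>0$ such that, for large $n$ and $T/\Delta_0\le M\le n^{c_0}$,

$$c\Big(\frac{\log(M+1)}{M\log n}\Big)^\beta\le\inf_{\widehat a}\sup_{a,f}E\|\widehat a-a\|_\infty\le\sup_{a,f}E\|\widehat a_H-a\|_\infty\le C\Big(\frac{\log(M\log n)}{M\log n}\Big)^\beta .$$

The bounds have the same order when $M$ is at least a positive power of $\log n$. For smaller $M$, they differ by at most a factor of order $(\log\log n)^\beta$.

## 5. EXAMPLES

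### 5.1 Linear and Logistic Models

The viral dynamic model has $g(x)=cx$, and logistic growth with an added input has quadratic $g$. Both fall under Theorem 2(a). Their transition maps are fractional linear and so have at most three free parameters.

The exceptional role of this class has a classical counterpart. Among equations that are rational in the state, only Riccati equations have no movable branch points (Ince 1926). The proof of Theorem 1 reads the input from such branch points.

### 5.2 Michaelis–Menten Clearance

Let $g(x)=cx+Vx/(K+x)$, where $c\ge0$ and $V,K>0$. Condition 2 holds if $I\subset[0,\infty)$ and $a_*\ge L$, and Theorem 2(b) applies. Here the source of the information can be seen directly. Put

$$s=\frac{VK}2\int_0^te^{2cu}du,\qquad U=-\int_0^te^{cu}\{a(u)+cK-V\}du,\qquad W=e^{ct}(X+K)+U.$$

Then (2) becomes

$$\frac{dW}{ds}=\frac2{W-U(s)},$$

which is the chordal Loewner equation with driving function $U$.

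For a Lipschitz driving function, its solution map is the conformal map from the upper half-plane minus a simple slit onto the upper half-plane, normalized by $W(z)-z\to0$ at infinity. The slit determines $U$ (Lawler 2005, chap. 4; Lind 2005).

The transition map on $I$ gives $W-U$ at the final time on a real interval. Analytic continuation gives it near infinity, where the normalization separates $W$ from the constant $U$. The inverse of $W$ then determines the slit, and hence $a$. For this clearance function, identification therefore holds across a gap of any length. Theorem 1 adds the sharp modulus of stability for short gaps.

### 5.3 Other Clearance Functions

Theorem 2(b) also covers sums of Michaelis–Menten terms with positive constants, Hill functions with integer exponents, and polynomials of degree at least three. The poles may be complex and may lie far from the observed states.

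The proofs of Theorem 1(a) and (b) apply without change to any $g$ that is real analytic on $\mathcal X$ and continues meromorphically to a connected open set containing a pole. An example is $g(x)=\tanh x$. Rationality is needed for Theorem 1(c) and Theorem 3.

## 6. SUMMARY AND DISCUSSION

For a known rational clearance function and sufficiently short gaps, we have determined how accurately a common visit schedule reveals a common input. Outside the Riccati class, $M$ visits provide the time resolution that a linear model would obtain from about $M\log n/\log(M+1)$ visits. The gain is logarithmic, and the lower bound shows that no estimator can enlarge it. When the goal is a fine picture of the input, extra visits are therefore much more valuable than extra subjects.

The results have four limitations.

1. The rates require $\Delta\le\Delta_0$. For longer gaps, we have shown only identification, and only for the model of Section 5.2.
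2. With noisy baseline values and very few visits, a factor $(\log\log n)^\beta$ remains between the bounds.
3. The subjects differ only in their starting values. Random effects in $a$ or $g$ are not covered.
4. The minimum distance estimators establish the rates, but we have not studied their computation or finite-sample performance.

## APPENDIX: PROOFS OF THEOREMS

Below, $c$ and $C$ denote positive constants that do not depend on $n$, $M$, $\Delta$, $\Lambda$, $k$, or the inputs. "Small $\Delta$" means $\Delta\le\Delta_0$, where $\Delta_0\le1/2$ is decreased finitely many times in a way that depends only on $g$, $\mathcal X$, and $A$. We allow complex initial values, but time is always real.

For $a,b\in\mathcal A$ and $x\in I$, the variational equation and Gronwall's inequality give

$$c\le\partial_xX^a(t,x)\le C,\qquad |X^a(t,x)-X^b(t,x)|\le|U(t)|+C\int_0^t|U|,\tag{A.1}$$

where $U(t)=\int_0^t(a-b)$.

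We also use the two-constants theorem (Ransford 1995, sec. 4.3). If a holomorphic function is bounded by $K$ in a domain, and by $K\varepsilon$, $\varepsilon\le1$, on a boundary set of harmonic measure $\omega$ at $z$, then its modulus at $z$ is at most $K\varepsilon^\omega$.

Let $\Pi$ be the monic polynomial whose simple zeros are the $r$ finite poles of $g$, and fix $x_*\in I$.

**Lemma 1.** There is $\kappa>0$ with the following property. Let $\Delta$ be small, $|a|\le A$, and $k\ge1$. Let $P_a$ be the Taylor polynomial of degree $(r+1)k-1$ of $\Pi(x)^k\{\Phi^a(x)-x\}$ at $x_*$. Then

$$\sup_{x\in\mathcal X}\big|\Phi^a(x)-x-P_a(x)/\Pi(x)^k\big|\le\Delta^{\kappa k}.$$

*Proof.* Put $\rho=\Delta^{2\kappa}$. Let $\Omega_\rho$ be the disc $|w|\le1/\rho$ with the open discs of radius $\rho$ about the poles removed. Choose $\kappa<1/4$ so small that, for small $\Delta$, we have $|g|\le\Delta^{-1/2}$ within distance $\rho/2$ of $\Omega_\rho$.

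A solution starting in $\Omega_\rho$ then moves by at most $2\sqrt\Delta<\rho/2$. Hence $\Phi^a(w)-w$ is holomorphic near $\Omega_\rho$ and bounded by 1 there.

With $V(w)=\Pi(w)/(w-x_*)^{r+1}$, Hermite's remainder formula expresses the approximation error as

$$\frac1{2\pi i}\oint_{\partial\Omega_\rho}\frac{V(w)^k}{V(x)^k}\,\frac{\Phi^a(w)-w}{w-x}\,dw .$$

We have $|V|\le C\rho$ on $\partial\Omega_\rho$, $|1/V|\le C$ on $\mathcal X$, and $\oint|dw|/|w-x|\le C$. The error is therefore at most $C(C\rho)^k\le\Delta^{\kappa k}$ for small $\Delta$. ∎

For a bounded real function $\delta$ vanishing outside $[0,1]$, define

$$q(t)=\int_t^\infty(s-t)\delta(s)\,ds,\qquad S=\|\delta\|_\infty,\qquad m=\|q'\|_\infty .$$

Then $q''=\delta$. Given $\mu\in(0,1)$, put $\alpha=(1-\mu)/2$, so that $\alpha+\mu=1-\alpha$. Let

$$\mathcal N=\sup_{-1\le u<u'\le1}\frac{|q(u')-q(u)|}{(u'-u)^\alpha},\qquad G(v)=\int_0^1\delta(t)(v-t)^\mu dt\quad(\operatorname{Im}v\ge0).$$

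Comparing $q'(t)$ with a backward difference quotient gives

$$m\le\mathcal N h^{\alpha-1}+Sh,\qquad0<h\le1.\tag{A.2}$$

The next lemma is a version of the Hardy–Littlewood characterization of Hölder continuity by growth in a half-plane.

**Lemma 2.** For $0<y_1\le2$, with a constant depending only on $\mu$,

$$\mathcal N\le C\sup_{-1\le\tau\le2,\ y_1\le y\le2}y^\alpha|G(\tau+iy)|+Cm\,y_1^{1-\alpha}.$$

*Proof.* For real $s$, $\operatorname{Im}G(s)=\sin(\pi\mu)\int_s^\infty\delta(t)(t-s)^\mu dt$. The beta integral then gives

$$\pi\mu\,q(u)=\operatorname{Im}\int_u^2G(s)(s-u)^{-\mu}ds,\qquad-1\le u\le1.$$

Let $N_G$ be the supremum in the lemma taken over all $0<y\le2$. Take $u<u'$ and $h=u'-u$. Deform the integration paths for $q(u)$ and $q(u')$ so that each runs straight to $u+ih$ and then follows the common polygon through $u+2i$ and $2+2i$ to 2.

Each initial segment contributes at most $CN_G\int_0^hy^{-\alpha-\mu}dy=CN_Gh^\alpha$. On the common polygon, the two kernels differ by at most $Ch\operatorname{dist}(s,[u,u'])^{-\mu-1}$. This part contributes at most

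$$CN_Gh\Big(1+\int_h^2y^{-\alpha-\mu-1}dy\Big)\le CN_Gh^\alpha .$$

Thus $\mathcal N\le CN_G$.

Integration by parts gives $G'(v)=\mu(\mu-1)\int_{\mathbb R}q'(t)(v-t)^{\mu-2}dt$, so $|G'(\tau+iy)|\le Cmy^{\mu-1}$. For $y<y_1$, it follows that

$$y^\alpha|G(\tau+iy)|\le y_1^\alpha|G(\tau+iy_1)|+Cmy_1^{\alpha+\mu},$$

which proves the lemma. ∎

The main estimate requires no smoothness of the inputs.

**Lemma 3.** Suppose that $g$ is not of Riccati type, $|a|,|b|\le A$, and $J\subset\mathcal X$ is an interval of length at least $\lambda$. Let $\delta(t)=(a-b)(\Delta t)$ on $[0,1]$. For small $\Delta$ and all $\Lambda$ exceeding a constant that may depend on $\lambda$,

$$\sup_J|\Phi^a-\Phi^b|\le S\Delta^{1+\Lambda}\quad\Longrightarrow\quad m\le CS/\Lambda .$$

*Proof.* We may assume that $m>0$. Put $a_\theta=b+\theta(a-b)$ for $0\le\theta\le1$.

*Step 1: A coordinate at a singularity.* If $g$ has a finite pole, let $p$ be one of them and let $\ell-1$ be its order. Otherwise $g$ is a polynomial of degree $\ell+1\ge3$, and we take $p=\infty$. In both cases $\ell\ge2$, and there is a holomorphic local coordinate $\xi$ at $p$ such that

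$$\int_p^x\frac{du}{g(u)}=\xi^\ell,\qquad\frac1{g(x)}=\xi^{\ell\nu}\varphi(\xi).$$

Here $\varphi$ is holomorphic with $\varphi(0)\ne0$. The exponent is $\nu=1-1/\ell$ in the first case and $\nu=1+1/\ell$ in the second. Thus $1/2\le\nu\le3/2$ and $\nu\neq1$. Put $j=\lfloor\nu\rfloor$ and $\mu=\nu-j\in(0,1)$, and use this $\mu$ in the definitions of $\alpha$, $\mathcal N$, and $G$.

Set $\zeta=\xi^\ell/\Delta$, and measure time in units of $\Delta$. The state equation becomes

$$\zeta'=-1+a(t)B(\zeta),\qquad B(\zeta)=(\Delta\zeta)^\nu\varphi\{(\Delta\zeta)^{1/\ell}\}.\tag{A.3}$$

Let $\eta=\varphi(0)\Delta^\nu$. On the sector $-\pi/2<\arg\zeta<3\pi/2$, $|\zeta|<100$, termwise differentiation gives

$$B^{(i)}(\zeta)=\eta\,(\zeta^\nu)^{(i)}\{1+o(1)\},\qquad i=0,1,2,3.\tag{A.4}$$

Throughout this proof, $o(1)$ refers to $\Delta\to0$ and is uniform in all quantities other than $g$ and $A$.

*Step 2: The transition maps are close near the singularity.* Let $H=(\Phi^a-\Phi^b)/(S\Delta)$. Fix $\xi_0$ so small that the coordinate is defined, and $A/|g|\le1$, for $|\xi|\le2\xi_0$. Choose a bounded connected open set $\Omega$ that contains $\mathcal X$ and the circle $|\xi|=\xi_0$, and whose closure contains no pole.

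For small $\Delta$, the solutions with inputs $a_\theta$ exist across the gap when started in $\Omega$. They also exist when started in the annulus $4\Delta\le|\xi|^\ell\le\xi_0^\ell$, because $|\zeta|$ changes by at most 2. Near $p$, we have $|g'|\le C|\xi|^{-\ell}$. Hence $|g'|\le C/\Delta$ along all these solutions. In the original time scale,

$$\partial_\theta\Phi^{a_\theta}=\int_0^\Delta(a-b)(t)\exp\Big\{-\int_t^\Delta g'[X(s)]ds\Big\}dt .$$

Thus $H$ is holomorphic and bounded by $C$ on $\Omega$ and on the annulus.

By hypothesis, $|H|\le\Delta^\Lambda$ on $J$. The two-constants theorem in $\Omega\setminus J$ gives $|H|\le C\Delta^{c\Lambda}$ on $|\xi|=\xi_0$. The constant is uniform in $J$, since $J$ contains a member of a finite family of intervals depending only on $\lambda$ and $\mathcal X$.

In the annulus, the outer circle has harmonic measure at least $c/\log(1/\Delta)$ at points with $|\zeta|\ge5$. A second application therefore gives

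$$|H|\le Ce^{-c\Lambda}\qquad\text{for }5\le|\zeta|\le25.\tag{A.5}$$

*Step 3: Solutions that pass close to the singularity.* Extend the rescaled inputs by zero outside $[0,1]$, and work on $-25\le t\le25$. Fix $\tau\in[-1,2]$, and define

$$\mathcal C=\big\{z:\ |z|<22,\ \ \operatorname{Im}z>|z|^{3/2}/100,\ \ \operatorname{Im}z>|\eta|^{1/2}m\big\}.$$

For $z\in\mathcal C$, let $\zeta_0$ solve (A.3) with input $b$ and $\zeta_0(\tau)=z$. Let $\zeta_\theta$ solve it with input $a_\theta$ and $\zeta_\theta(-25)=\zeta_0(-25)$. Put $w(t)=z+\tau-t$. We claim that these solutions exist and that

$$\zeta_\theta(t)=w(t)\{1+o(1)\}.\tag{A.6}$$

First consider $\theta=0$. As long as $|\zeta_0-w|\le|w|/2$ between $\tau$ and $t$, the solution stays in the sector, and

$$|\zeta_0(t)-w(t)|\le C|\eta|\,(|z|+|t-\tau|)^{3/2}\le C|\eta|\,|w(t)|.$$

The first inequality uses $\nu\ge1/2$. The second uses $|t-\tau|\le|z|+|w|$, the bound $|z|^{3/2}\le100|w|$, and the boundedness of $w$. Continuation in $t$ proves (A.6) for $\theta=0$.

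Next suppose that $|\zeta_\theta-w|\le|w|/2$ on the whole time interval. Define

$$E_\theta(t)=\exp\Big\{\int_t^{25}a_\theta B'(\zeta_\theta)ds\Big\},\qquad K_\theta(t)=B(\zeta_\theta(t))E_\theta(t).$$

Since $\int|w|^{\nu-1}dt\le C$, we have $E_\theta=1+O(|\eta|)$. Direct differentiation in $t$ gives

$$K_\theta'=-B'E_\theta,\qquad K_\theta''=\{B''+a_\theta(B'^2-BB'')\}E_\theta,\tag{A.7}$$

where $B$ and its derivatives are evaluated at $\zeta_\theta(t)$. The variational equation is

$$E_\theta(t)\,\partial_\theta\zeta_\theta(t)=\int_{-25}^t\delta K_\theta\,ds.\tag{A.8}$$

One integration by parts, using $\delta=q''$, bounds the right side by $C|\eta|m$. This is at most $C|\eta|^{1/2}|w(t)|$ by the definition of $\mathcal C$. Continuation in $\theta$ now proves (A.6).

*Step 4: Comparison with a fractional integral.* The function $D(z)=\zeta_1(25)-\zeta_0(25)$ is holomorphic on $\mathcal C$. By (A.8), it equals $\int_0^1\int\delta K_\theta\,dt\,d\theta$. Put $F=D^{(j)}/(\eta\nu^j)$. We have

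$$\partial_t^i\partial_z^jK_\theta=\eta\nu^j\,(\partial_t^iw^\mu)\{1+o(1)\},\qquad i=0,1,2.\tag{A.9}$$

For $j=0$, this follows from (A.4), (A.6), and (A.7). For $j=1$, differentiate $K_\theta$ and (A.7) in $z$, and use

$$\partial_z\zeta_\theta(t)=\frac{E_\theta(-25)E_0(\tau)}{E_\theta(t)E_0(-25)}=1+O(|\eta|),\qquad|\partial_zE_\theta|\le C|\eta|\int|w|^{\nu-2}dt\le C|\eta|.$$

The last integral is bounded because $\nu>1$ in this case.

The function $q$ vanishes on $[1,\infty)$ and is affine on $(-\infty,0]$, with slope at most $\mathcal N$ in absolute value. Its $\alpha$-Hölder constant on $[-25,25]$ is therefore at most $C\mathcal N$.

Put $t_*=\tau+\operatorname{Re}z$. Let $R$ have an absolutely continuous derivative and satisfy $|R^{(i)}|\le|w|^{\mu-i}$ for $i=0,1,2$. Two integrations by parts give

$$\int\delta R\,dt=\big[q'R-\{q-q(t_*)\}R'\big]_{-25}^{25}+\int\{q-q(t_*)\}R''\,dt .$$

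Since $|w(\pm25)|\ge1$, the absolute value of this expression is at most

$$C\mathcal N\Big(1+\int|t-t_*|^\alpha|w|^{\mu-2}dt\Big)\le C\mathcal N(\operatorname{Im}z)^{-\alpha}.$$

Apply this bound to the main term and to the remainder in (A.9). For $z\in\mathcal C$, we obtain

$$|F(z)|\le C\mathcal N(\operatorname{Im}z)^{-\alpha},\qquad|F(z)-G(\tau+z)|\le o(1)\,\mathcal N(\operatorname{Im}z)^{-\alpha}.\tag{A.10}$$

*Step 5: Propagation of smallness.* If $\mathcal N\le S\Lambda^{\alpha-2}$, then (A.2) with $h=1/\Lambda$ proves the lemma. We may therefore assume that $S\le\Lambda^2\mathcal N$.

For $z\in\mathcal C$ with $|z|>9$, (A.6) gives $5\le|\zeta_0(0)|\le25$. We also have $\zeta_1(0)=\zeta_0(0)$ and $D(z)=\zeta_1(1)-\zeta_0(1)$. Since $dx/d\zeta=\Delta/B(\zeta)$, the corresponding initial value $x$ satisfies

$$\Phi^a(x)-\Phi^b(x)=\frac{\Delta D(z)}{\eta\,w(1)^\nu}\{1+o(1)\}.$$

Hence (A.5) gives

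$$|D(z)|\le C|\eta|Se^{-c\Lambda},\qquad z\in\mathcal C,\quad|z|>9.\tag{A.11}$$

On the half-disc $\operatorname{Re}\omega\ge0$, $|\omega|\le16$, define $\psi(\omega)=\omega-\omega^{3/2}/16$. Then

$$|\psi(\omega)-\omega|\le|\omega|/4,\qquad\operatorname{Re}\psi(\omega)\ge|\omega|^{3/2}/32.$$

The second bound follows from $|\omega|\ge|\omega|^{3/2}/4$ and from $4\cos\phi-\cos(3\phi/2)\ge1/2$ for $|\phi|\le\pi/2$.

Let $3|\eta|^{1/2}m\le y\le2$, and put $z(\omega)=i\{y/2+\psi(\omega)\}$. Then

$$|z(\omega)|\le21,\qquad\operatorname{Im}z(\omega)\ge\max\{y/2,\ |z(\omega)|^{3/2}/64\},$$

so $z(\omega)\in\mathcal C$. By (A.10), $|F(z(\omega))|\le C\mathcal Ny^{-\alpha}$ on the half-disc.

On the semicircle $|\omega|=16$, we have $|z(\omega)|\ge11$, and a disc of fixed radius about $z(\omega)$ lies in the region of (A.11). Using Cauchy's estimate if $j=1$, we find there that

$$|F(z(\omega))|\le CSe^{-c\Lambda}\le C\mathcal Ny^{-\alpha}e^{-c\Lambda/2}.$$

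The harmonic measure of the semicircle at $\omega$ is at least $\operatorname{Re}\omega/16$. Moreover, $z(\omega)=iy$ for some real $\omega\in[y/2,2y/3]$. The two-constants theorem yields

$$|F(iy)|\le C\mathcal Ny^{-\alpha}e^{-c\Lambda y}.\tag{A.12}$$

*Step 6: Conclusion.* Let $y_1=\max(C_1/\Lambda,\,3|\eta|^{1/2}m)$. Lemma 2, (A.10), and (A.12) give

$$\mathcal N\le\{Ce^{-cC_1}+o(1)\}\mathcal N+Cm\,y_1^{1-\alpha}.$$

For large $C_1$ and small $\Delta$, the factor in braces is at most $1/2$. Hence $\mathcal N\le C_2m\,y_1^{1-\alpha}$, where $C_2$ depends only on $\mu$.

Choose $C_3$ so that $C_2C_3^{\alpha-1}=1/2$. For large $\Lambda$ and small $\Delta$, we may take $h=C_3y_1\le1$ in (A.2). This gives $m\le2C_3Sy_1$.

If $y_1=3|\eta|^{1/2}m$, it would follow that $1\le12C_3A|\eta|^{1/2}$, which is false for small $\Delta$. Thus $y_1=C_1/\Lambda$, and the lemma follows. ∎

### Proof of Theorem 1

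For (a), let $\Lambda\to\infty$ in Lemma 3. This gives $m=0$, and hence $\delta=0$ almost everywhere.

For (b), we may assume that $S\ge(\Delta/\Lambda)^\beta$. Then $\Delta^\Lambda\le S\Delta^{1+\Lambda/2}$ for $\Lambda\ge\Lambda_0$, so Lemma 3 gives $m\le CS/\Lambda$.

Take a smooth kernel supported in $(0,1)$ that reproduces the value at 0 of polynomials of degree less than $\beta$. At each point of $[0,1]$, apply it to $\delta$ with bandwidth $h\le1/2$, on a side where there is room. Integration by parts and Taylor's theorem give

$$S\le Cm/h+C(\Delta h)^\beta .$$

Choose $h=C'/\Lambda$, with $C'$ so large that the first term is at most $S/2$, and increase $\Lambda_0$ if necessary. This proves (b).

For (c), we use the antipodal argument familiar from the theory of widths (Pinkus 1985). The underlying principle, that analytic data have too few effective dimensions, also drives the instability result of Mandache (2001).

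Put $k=\lceil(\Lambda+1)/\kappa\rceil$, $s=(r+1)k$, and $h=\Delta/(s+1)$. Let $\phi\ne0$ be smooth and supported in $(0,1)$. For $\vartheta\in\mathbb R^{s+1}$ with $\max_l|\vartheta_l|=1$, define

$$a^\vartheta(t)=a_*+ch^\beta\sum_{l=0}^s\vartheta_l\,\phi(t/h-l).\tag{A.13}$$

For small $c$, these inputs belong to $\mathcal A$. The $s$ coefficients of the polynomial $P_{a^\vartheta}$ depend continuously on $\vartheta$. By the Borsuk–Ulam theorem, $P_{a^\vartheta}=P_{a^{-\vartheta}}$ for some $\vartheta$.

By Lemma 1, the two transition maps differ by at most $2\Delta^{\kappa k}\le\Delta^\Lambda$ on $\mathcal X$. The inputs differ by $2ch^\beta\|\phi\|_\infty\asymp(\Delta/\Lambda)^\beta$. ∎

### Proof of Theorem 2

Note that $\log(1/\Delta)\asymp\log(M+1)$.

*Upper bound for $\widehat a_S$.* If $h>\min(T,|I|)$, then $M$ is bounded and there is nothing to prove. Otherwise, the identities

$$\partial_tX^a=a-g(X^a),\qquad\partial_xX^a=\exp\Big\{-\int_0^tg'(X^a)\Big\}$$

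show inductively that $X^a$ is bounded in $C^{\beta+1}([0,T]\times I)$.

Because $M\le n$ and $C_0$ is large, each cell contains a regular grid of order $Mh\times nh$ points. The normalized least squares matrices are therefore uniformly nonsingular. Taylor's theorem bounds the biases. The stochastic errors are controlled by the maximum of polynomially many normal coefficients. With $\overline X=n^{-1}\sum_iX_i$, we obtain

$$E\|\widehat X-X^a\|_\infty\le Ch^{\beta+1}+C\Big(\frac{\log n}{nMh^2}\Big)^{1/2},\qquad E\|\widetilde X'-\overline X'\|_\infty\le Ch^\beta+C\Big(\frac{\log n}{nMh^3}\Big)^{1/2}.$$

Now $a=\overline X'+n^{-1}\sum_ig(X_i)$, and $g$ is Lipschitz on $\mathcal X$. Hence $E\|\widehat a_S-a\|_\infty\le Ch^\beta$. This proves the upper bound in (a). It also proves the upper bound in (b) for $M>n^{c_0}$, where $\log(M+1)\asymp\log n$.

*Upper bound for $\widehat a_D$.* Each first-stage average has bias and standard deviation $O(n^{-1/3})$, and there are at most $Mn^2$ distinct averages. Outside an event of probability at most $C\exp(-cn^{1/6})$, all first-stage errors are at most $n^{-1/4}$. By (5), we then have

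$$\max_j\sup_I|X^{\widehat a_D}(t_j,\cdot)-X^a(t_j,\cdot)|\le2n^{-1/4}.$$

Let $\Phi_j^a$ be the transition map from $t_{j-1}$ to $t_j$, and let $J_j=X^a(t_{j-1},I)$. By (A.1), $|J_j|\ge c$. The transition maps are uniformly Lipschitz on $\mathcal X$, so for large $n$,

$$\sup_{J_j}|\Phi_j^{\widehat a_D}-\Phi_j^a|\le Cn^{-1/4}\le\Delta^\Lambda,\qquad\Lambda=\frac{\log n}{5\log(1/\Delta)}.\tag{A.14}$$

If $M\le n^{c_0}$ with $c_0$ small, then $\Lambda\ge\Lambda_0$. Theorem 1(b), applied to each gap, gives $\|\widehat a_D-a\|_\infty\le C(\Delta/\Lambda)^\beta$. The exceptional event contributes negligibly because $\mathcal A$ is bounded.

*Lower bound for the first term.* In case (b), take the pair from Theorem 1(c) with $\Lambda=2\log n/\log(1/\Delta)$. The trajectories differ by at most $n^{-2}$ at $t_1$. They differ by at most $Cn^{-2}$ afterward, because the inputs then agree. The Kullback–Leibler divergence between the two data distributions is at most $CnMn^{-4}\to0$. The two-point bound (Tsybakov 2009, thm. 2.2) gives $R_{n,M}\ge c(\Delta/\Lambda)^\beta$.

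In case (a), $\Phi^a$ is fractional linear, so its value and first two derivatives at $x_*$ determine it. Apply the Borsuk–Ulam theorem to these three numbers, using (A.13) with $s=3$. This produces two inputs with identical data distributions that differ by order $\Delta^\beta$.

*Lower bound for the second term.* Put $h=\{\log n/(nM)\}^{1/(2\beta+3)}$, and define

$$a^{(l)}(t)=a_*+\varepsilon h^\beta\phi'(t/h-l),\qquad0\le l<\lfloor T/h\rfloor .$$

For small $\varepsilon>0$, these inputs belong to $\mathcal A$, and their mutual distances are of order $\varepsilon h^\beta$. Let $M_l$ be the number of visits in $(lh,(l+1)h)$. By (A.1), the divergence from the data distribution under $a_*$ is at most

$$C\varepsilon^2nh^{2\beta+2}(M_l+Mh^2).\tag{A.15}$$

Since $\sum_lM_l\le M$, the average divergence is at most $C\varepsilon^2nMh^{2\beta+3}=C\varepsilon^2\log n$. The logarithm of the number of alternatives is of order $\log n$. For small $\varepsilon$, the multiple-hypothesis bound (Tsybakov 2009, thm. 2.5) gives $R_{n,M}\ge ch^\beta$. ∎

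### Proof of Theorem 3

The two-point bound for the first term in Theorem 2(b) holds conditionally on any baseline values in $I$. Fixing an admissible $f$ and revealing the $x_i$ therefore proves the lower bound.

For the upper bound, use $\sigma^u\mathrm{He}_u(y/\sigma)=E(y+i\sigma N)^u$, where $N$ is standard normal. Each summand in (6) has second moment at most $(Ck)^{Ck}$. This is at most $n^{1/10}$ for small $c_1$ and large $n$.

By Chebyshev's inequality, all the statistics (6) are within $n^{-1/4}$ of their means outside an event of probability at most $CMk^2n^{-2/5}$. For small $c_0$, this probability is negligible compared with the claimed rate. Outside that event, the fitted and true moments differ by at most $3n^{-1/4}$.

Fix a gap $j$. Let $P$ be the polynomial of Lemma 1 for $\widehat a_H$ on this gap, and put

$$Q(x,x')=\Pi(x)^k(x'-x)-P(x).$$

The polynomial $P$ has degree less than $(r+1)k$ and is bounded by $C^k$ on $\mathcal X$. Hence $Q^2$ has degree at most $2(r+1)k$, and the absolute values of its coefficients sum to at most $C^k$.

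By Lemma 1, the mean of $Q^2\{X(t_{j-1}),X(t_j)\}$ under the fitted model is at most $C^k\Delta^{2\kappa k}$. Its mean under the true model is thus at most $C^k(\Delta^{2\kappa k}+n^{-1/4})$. Moreover, on $\mathcal X$,

$$\big|Q\{x,\Phi_j^a(x)\}/\Pi(x)^k-\{\Phi_j^a(x)-\Phi_j^{\widehat a_H}(x)\}\big|\le\Delta^{\kappa k},$$

and $|\Pi|$ is bounded away from zero. It follows that

$$\int(\Phi_j^a-\Phi_j^{\widehat a_H})^2\,d\pi_{j-1}\le C^k(\Delta^{2\kappa k}+n^{-1/4})\le\Delta^{\kappa k},$$

where $\pi_{j-1}$ is the true law of $X(t_{j-1})$. For the last inequality, take $c_1$ so small that $n^{-1/4}\le\Delta^{2\kappa k}$, and use small $\Delta$. The constant $C$ here depends only on $g$ and $\mathcal X$.

By (A.1), $\pi_{j-1}$ has a density bounded below on $J_j$. The difference of the two maps is uniformly bounded and Lipschitz. The cube of its supremum on $J_j$ is therefore at most $C\Delta^{\kappa k}$.

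For small $c_0$ and large $n$, the integer $k$ exceeds any prescribed constant. The supremum is then at most $\Delta^{\kappa k/4}$, and Theorem 1(b) applies with $\Lambda=\kappa k/4$. Hence $\|\widehat a_H-a\|_\infty\le C(\Delta/k)^\beta$, which is the asserted bound. ∎
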